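\documentclass[pre,onecolumn,amssymb,amsmath,nobibnotes]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\erfc}{{\rm erfc}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Per}{{\cal P}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Free-fermion counting statistics bounds the entanglement of homogeneous\\ and particle-hole symmetric Gutzwiller states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For free fermions, such as those whose positions form the complex Ginibre ensemble, the entanglement of a region is determined by the statistics of the number of particles in it. We prove that free-fermion counting statistics also controls the entanglement of a large family of strongly correlated states. Take a Slater determinant of at most $V$ spin-$1/2$ fermions on $V$ sites, and suppress double occupancy, partially or completely, by a Gutzwiller factor. If the determinant is homogeneous or particle-hole symmetric, the entanglement entropy of every region is at most $3+\chi(\mu)+\chi(-\mu)$. Here $\chi$ is the cumulant generating function of the particle number before projection, and $\mu=6\ln(2V)$. When the determinant is a ground state of a periodic finite-range hopping model on a $d$-dimensional torus of side $\ell$, with Fermi energy away from flat bands, the entropy of a box is therefore ${\cal O}(\ell^{d-1}\ln^3\ell)$. This covers the projected Fermi sea. For macroscopic regions, we remove the logarithms in insulators and semimetals that are particle-hole symmetric, or homogeneous with a fixed positive hole doping. In particular, the projected $\pi$-flux and staggered-flux Dirac spin liquids, on tori without zero modes, obey the area law. Analogous upper bounds hold for every R\'enyi index $\alpha>0$.
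\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%

The law of the number $N_A$ of particles in a region $A$, known as the full counting statistics (FCS), has been studied in detail for random matrices and free fermions. A central example is the complex Ginibre ensemble, whose eigenvalues are also the positions of fermions in a rotating trap \cite{LMS}. For this ensemble, Lacroix-A-Chez-Toine {\it et al.} \cite{source} computed the centred cumulant generating function
\be\label{cgf}
\chi_A(\mu)=\ln\big\langle e^{-\mu(N_A-\langle N_A\rangle)}\big\rangle .
\ee
For large $N\times N$ matrices, a disk of radius $r<1$ and fixed $\mu$, they found
\be\label{ginibre}
\chi_A(\mu)\approx\sqrt{2N}\,r\int_0^\infty ds\,\ln\Big[1+\sinh^2\Big(\frac\mu2\Big)\erfc(s)\,\erfc(-s)\Big],
\ee
where the integral grows like $\frac23|\mu|^{3/2}$. This formula describes an intermediate regime between typical and large fluctuations; see \cite{FL,CE,ABES,BL} for rigorous results and other ensembles. Two of its features are the starting point of the present work. The function $\chi_A$ stays proportional to the boundary of $A$ far outside the Gaussian regime, and it grows only as a power of $\mu$.

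One motivation given in \cite{source} is that, for free fermions, the FCS determines the entanglement of $A$ with its complement $B$ \cite{Klich,KL,Song}. This leads to the area law for integer quantum Hall states \cite{CE}, and to the growth $\ell^{d-1}\ln\ell$ for a Fermi sea \cite{Wolf,GK}. The exact relation is lost for interacting particles. It is then natural to ask whether counting statistics still gives any control on entanglement.

We answer this question for Gutzwiller wave functions \cite{Gutzwiller}. Consider $V\geq2$ sites, each carrying two spin states, and a normalised Slater determinant $\Omega$ of $N\leq V$ fermions. Its orbitals may mix the two spin states. Let $n_i\in\{0,1,2\}$ be the occupation of site $i$, and let $D$ be the number of doubly occupied sites. The Gutzwiller state is
\be\label{psi}
\Psi_g=\frac{g^{D}\Omega}{\|g^{D}\Omega\|},\qquad 0\leq g\leq1 .
\ee
At $g=0$, the operator $g^D$ is the projector on $D=0$. These are standard trial states for the Hubbard and $t$-$J$ models. For $g=0$ and $N=V$, they are also the standard parton wave functions for quantum spin liquids \cite{Anderson,Gros,AM,Motrunich}. We write $\rho_A$ for the reduced density matrix of $\Psi_g$ in a set of sites $A$, and
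\be
S_\alpha(A)=\frac{1}{1-\alpha}\ln\Tr\rho_A^\alpha
\ee
for its R\'enyi entropies. They decrease with $\alpha$, and $S_1$ is the von Neumann entropy. Averages $\langle\cdots\rangle$, including the one in Eq.~(\ref{cgf}), always refer to the {\it free} state $\Omega$.

Exact results on Gutzwiller states are available in one and in infinitely many dimensions \cite{MV}. In two dimensions, their entanglement has been studied numerically. Zhang, Grover and Vishwanath \cite{ZGV} found $S_2$ of order $\ell\ln\ell$ for a projected Fermi sea, and of order $\ell$ for projected Dirac fermions. Related states were examined in \cite{MM}, and solvable models of matter coupled to gauge fields in \cite{Swingle}. General theorems on the area law \cite{Hastings,OpenAI} require a gapped local Hamiltonian, which these gapless states are not expected to have. We know of no earlier proof of a bound of surface order for them, even up to logarithms.

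The difficulty is that the projection keeps only an exponentially small fraction, in the {\it volume}, of the norm of $\Omega$. Components that are negligible before the projection can dominate after it. For example, pair each site $a\in A$ with a site $b\in B$, and put two fermions in each orbital $\sqrt{1-\eta}\,\delta_a+\sqrt\eta\,\delta_b$. As $\eta\to0$, the state $\Omega$ becomes unentangled and $\chi_A\to0$. Yet $\Psi_0$ is a product of $V/2$ singlets across the cut for every $0<\eta<1$. Some assumption is thus needed. We use either of the following two.
\begin{itemize}
\item $\Omega$ is {\it homogeneous} if the joint law of the $n_i$'s in $\Omega$ is invariant under a group of permutations that acts transitively on the sites.
\item $\Omega$ is {\it particle-hole symmetric} if $(n_i)$ and $(2-n_i)$ have the same joint law in $\Omega$. In this case $N=V$.
\end{itemize}
Any determinant of plane waves on a periodic Bravais lattice is homogeneous. The half-filled ground state of any bipartite hopping model without zero modes is particle-hole symmetric. Our main result is the following.

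\begin{theorem}\label{th1}
Let $\Omega$ be homogeneous or particle-hole symmetric. Then $g^D\Omega\neq0$ for all $0\leq g\leq1$. For every region $A$ and every $0<\alpha\leq1/2$,
\be\label{main}
S_\alpha(A)\leq3+\chi_A(\mu)+\chi_A(-\mu),\qquad\mu=\Big(4+\frac1\alpha\Big)\ln(2V).
\ee
For $\alpha\geq1/2$, and so for the von Neumann entropy, the same bound holds with $\mu=6\ln(2V)$.
\end{theorem}

The theorem involves no geometry, gap or decay of correlations, and it is uniform in $g$. The whole effect of the interaction is to move the argument of the free generating function to $\mu\propto\ln V$. When $\chi_A$ has the two features noted below Eq.~(\ref{ginibre}), this costs only logarithms.

We then consider ground states of finite-range hopping models on a $d$-dimensional torus of side $\ell$. For a box $A$ and any fixed $\alpha>0$, we obtain
\be\label{summary}
S_\alpha(A)\leq
\begin{cases}
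C\,\ell^{d-1}\ln^3\ell&\text{for periodic models, including metals (Theorem \ref{th2}),}\\[2pt]
C\,\ell^{d-1}&\text{for insulators and semimetals (Theorem \ref{th3}).}
\end{cases}
\ee
The first line assumes one of the two symmetries, and a Fermi energy away from flat bands. The second assumes either particle-hole symmetry, or homogeneity together with $N\leq(1-\delta)V$ for a fixed $\delta>0$.

The proofs rest on the location of the zeros of the joint generating function of the $n_i$'s. This tool comes from the theory of stable polynomials \cite{BBL}. At half filling, our lower bound on $\|g^D\Omega\|$ is of the same type as Gurvits' generalisation of the van der Waerden inequality \cite{Gurvits}. The use of homogeneity to control defects has a precedent in the work of Kenyon, Randall and Sinclair on dimers \cite{KRS}.

Section \ref{sec:exact} contains the results valid on any finite lattice, and proves Theorem \ref{th1}. Section \ref{sec:large} treats large systems. Section \ref{sec:examples} applies the results to spin liquids and to products of two determinants, and Section \ref{sec:conclusion} lists what remains open. Two one-particle estimates are proved in the appendices.

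%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact results for a finite lattice}\label{sec:exact}
%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Counting statistics of the free state}

Let $P$ be the projector on the occupied orbitals of $\Omega$, and let $\one_A$, $\one_B$ be the one-particle projectors on $A$ and $B$. Choose an orthonormal basis $f_1,\dots,f_N$ of the range of $P$ such that $P\one_Af_k=L_kf_k$. Set
\be
M_k=1-L_k,\qquad q_k=L_kM_k\leq\tfrac14 .
\ee
Up to a phase, $\Omega=a^\dagger(f_1)\cdots a^\dagger(f_N)|0\rangle$. If $Z$ is the one-particle operator of multiplication by $z_i$ on site $i$, then
\be\label{G}
G(z_1,\dots,z_V):=\Big\langle\prod_iz_i^{n_i}\Big\rangle=\det_{1\leq k,l\leq N}(f_k,Zf_l).
\ee
In particular $\langle z^{N_A}\rangle=\prod_k(M_k+zL_k)$, as for the Ginibre ensemble \cite{source}. Hence
\be\label{sym}
\chi_A(\mu)+\chi_A(-\mu)=\sum_{k=1}^N\ln\Big[1+4\sinh^2\Big(\frac\mu2\Big)q_k\Big].
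\ee

The same basis gives the Schmidt decomposition of $\Omega$ \cite{Klich}. Let $h_k$ be whichever of $\one_Af_k$ and $\one_Bf_k$ has the smaller norm, so that $f_k-h_k$ is the other one. The $h_k$'s are mutually orthogonal, and
\be\label{hk}
\|h_k\|^2=\min(L_k,M_k)\leq2q_k .
\ee
For $F\subset\{1,\dots,N\}$, let $\Omega_F$ be obtained from $\Omega$ by replacing $f_k$ with $h_k$ for $k\in F$, and with $f_k-h_k$ for $k\notin F$. By multilinearity, $\Omega=\sum_F\Omega_F$.

Every orbital of $\Omega_F$ is supported either in $A$ or in $B$. So $\Omega_F$ is a product vector across the cut, and so is $g^D\Omega_F$. Viewed as matrices, these vectors have rank at most one. For $0<p\leq1$, the sum of the $p$-th powers of the singular values of a matrix is subadditive (Rotfel'd's inequality \cite{Bhatia}). Taking $p=2\alpha$ gives
\be\label{rot}
\Tr\rho_A^\alpha\leq\sum_F\left(\frac{\|g^D\Omega_F\|}{\|g^D\Omega\|}\right)^{2\alpha},\qquad0<\alpha\leq\tfrac12 .
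\ee
We must bound these ratios without losing a factor exponential in $V$.

\subsection{The cost of the projection}

For $\epsilon=(\epsilon_1,\dots,\epsilon_V)\in(0,1]^V$, let ${\rm Prob}_\epsilon$ be the law of the occupation numbers in $\Omega$, reweighted by $\prod_i\epsilon_i^{|n_i-1|}$ and normalised. Since
\be\label{defects}
\sum_i|n_i-1|=V-N+2D ,
\ee
the choice $\epsilon_i\equiv g$ gives the law of the occupation numbers in $\Psi_g$.

\begin{lemma}\label{l1}
For any Slater determinant, any $\epsilon\in(0,1]^V$ and any site $i$, the probabilities $p_m={\rm Prob}_\epsilon(n_i=m)$ satisfy
\be\label{mass}
4p_0p_2\leq\epsilon_i^2\,p_1^2 .
\ee
\end{lemma}

\begin{proof}
Let $\mathbb H$ be the open upper half-plane. If all $z_i\in\mathbb H$, then ${\rm Im}\,(f,Zf)>0$ for every $f\neq0$. The matrix in Eq.~(\ref{G}) is then invertible, so $G$ has no zero in $\mathbb H^V$. Define
\be\label{polar}
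\widetilde G(z,y)=\Big\langle\prod_jb_{n_j}(z_j,y_j)\Big\rangle,\qquad b_0=1,\quad b_1=\frac{z+y}{2},\quad b_2=zy .
\ee
We use the Grace--Walsh--Szeg\H{o} theorem \cite{RS}: if $u(z,y)$ is symmetric and affine in each variable, and $z,y\in\mathbb H$, then $u(z,y)=u(\xi,\xi)$ for some $\xi\in\mathbb H$. Applying it to one site after another shows that $\widetilde G$ has no zero in $\mathbb H^{2V}$.

By Hurwitz's theorem, this property survives when some variables are given real values, unless the resulting polynomial vanishes identically. For $j\neq i$, take $(z_j,y_j)=(\theta_j,1/\theta_j)$, where $\theta_j\geq1$ solves $\theta_j+1/\theta_j=2/\epsilon_j$. Then $b_m(z_j,y_j)=\epsilon_j^{|m-1|}/\epsilon_j$. With $z_i=y_i=z$, the polynomial $\widetilde G$ becomes a positive multiple of
\be
p_0+\epsilon_ip_1z+p_2z^2 .
\ee
This nonzero real polynomial has no zero in $\mathbb H$. Its discriminant is therefore nonnegative, which is Eq.~(\ref{mass}).
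\end{proof}

With an equality sign, Eq.~(\ref{mass}) is the ``law of mass action'' of the Gutzwiller approximation for unpolarised fermions \cite{Gutzwiller,MV}. The lemma says that it holds as an inequality on every lattice.

Suppose now that $\Omega$ is homogeneous and all $\epsilon_i$ are equal, or that $\Omega$ is particle-hole symmetric and $\epsilon$ is arbitrary. In both cases, ${\rm Prob}_\epsilon$ inherits the symmetry, so every site has mean occupation $N/V$. Together with Lemma \ref{l1}, this gives
\be\label{p2}
p_0-p_2=1-\frac NV\geq0,\qquad p_2\leq\sqrt{p_0p_2}\leq\frac{\epsilon_i}{2}.
\ee

\begin{lemma}\label{l2}
If $\Omega$ is homogeneous or particle-hole symmetric, then for $0\leq g\leq g'\leq1$,
\be\label{cost}
\|g'^{D}\Omega\|^2\leq e^{V(g'-g)}\,\|g^{D}\Omega\|^2 .
\ee
In particular, $\|g^D\Omega\|^2\geq e^{-V}$.
\end{lemma}

\begin{proof}
For $g>0$, the derivative of $\ln\langle g^{2D}\rangle$ is $2/g$ times the mean of $D$ in $\Psi_g$. By Eq.~(\ref{p2}), it is at most $V$. Integrating gives Eq.~(\ref{cost}), and the case $g=0$ follows by continuity.
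\end{proof}

Thus the full projection can be replaced by a partial one with $g=1/V$, at the price of a bounded factor. The partial projection is useful because it changes by at most a factor $V$ when one particle is added or removed.

\subsection{Proof of Theorem \ref{th1}}

Set $w=\max(g,1/V)$ and $\|v\|_*=\|w^Dv\|$. By Lemma \ref{l2},
\be\label{star}
\|g^Dv\|\leq\|v\|_*\quad\text{for all }v,\qquad\|\Omega\|_*\leq\sqrt e\,\|g^D\Omega\| .
\ee

An annihilation operator splits as $a(f)=a_0+a_1$, where $a_0$ preserves $D$ and $a_1$ lowers it by one. Each part is a direct sum of blocks of $a(f)$ between eigenspaces of $D$, so its norm is at most $\|f\|$. Since $w^Da(f)w^{-D}=a_0+w^{-1}a_1$, the operator $a(f)$ has norm at most $(1+V)\|f\|$ with respect to $\|\cdot\|_*$. In the same way, $a^\dagger(h)$ has norm at most $(1+w)\|h\|\leq2\|h\|$.

For $E\subset\{1,\dots,N\}$, let $\Omega[E]$ be obtained from $\Omega$ by replacing $f_k$ with $h_k$ for $k\in E$, leaving the other orbitals unchanged. As the $f_k$'s are orthonormal,
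\be
\Omega[E]=\pm\prod_{k\in E}a^\dagger(h_k)\prod_{k\in E}a(f_k)\,\Omega .
\ee
Hence $\|\Omega[E]\|_*\leq\|\Omega\|_*\prod_{k\in E}t_k$, with $t_k=4V\|h_k\|$. Expanding the orbitals $f_k-h_k$ gives $\Omega_F=\sum_{E\supset F}(-1)^{|E\setminus F|}\Omega[E]$. With Eq.~(\ref{star}), we obtain
\be
\frac{\|g^D\Omega_F\|}{\|g^D\Omega\|}\leq\sqrt e\,\prod_{k\in F}t_k\prod_{k\notin F}(1+t_k).
\ee
We insert this in Eq.~(\ref{rot}) and use $(1+t)^{2\alpha}\leq1+t^{2\alpha}$. The result is
\be\label{product}
\Tr\rho_A^\alpha\leq e^\alpha\prod_{k=1}^N\big(1+2t_k^{2\alpha}\big).
\ee

It remains to compare this product with Eq.~(\ref{sym}). Let $u_k=(2V)^{1/\alpha}t_k^2$. Then
\be
1+2t_k^{2\alpha}=1+\frac{u_k^\alpha}{V}\leq e^{1/V}(1+u_k)^\alpha .
\ee
Since $e^\mu=(2V)^{4+1/\alpha}$ and $V\geq2$, Eq.~(\ref{hk}) gives
\be
u_k\leq8(2V)^{2+1/\alpha}q_k\leq(e^\mu-2)\,q_k\leq4\sinh^2\Big(\frac\mu2\Big)q_k .
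\ee
There are $N\leq V$ factors in Eq.~(\ref{product}), so
\be
(1-\alpha)S_\alpha(A)\leq1+\alpha+\alpha\,[\chi_A(\mu)+\chi_A(-\mu)] .
\ee
For $\alpha\leq1/2$, this implies Eq.~(\ref{main}). Larger indices follow from the monotonicity of $S_\alpha$. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The limit of large systems}\label{sec:large}
%%%%%%%%%%%%%%%%%%%%%%%%%%

From now on, $\Omega$ is a Slater determinant that fills the lowest levels of a one-particle Hamiltonian $H$. We measure energies from the Fermi level, in units such that
\be\label{ground}
\|H\|\leq1,\qquad\one(H<0)\leq P\leq\one(H\leq0).
\ee
We shall use the positive operator
\be\label{Q}
Q=[P,\one_A]\,[P,\one_A]^\dagger=\one_AP\one_BP\one_A+\one_BP\one_AP\one_B .
\ee
It commutes with $\one_A$, and it satisfies $Qf_k=q_kf_k$ and $Qh_k=q_kh_k$.

\subsection{General band structures, including metals}

Let $\partial A$ be the set of sites, in $A$ or in $B$, that $H$ connects to the other side. Let $\nu(\Delta)$ be the number of eigenvalues of $H$ in $(-\Delta,\Delta)$.

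\begin{theorem}\label{th2}
Let $\Omega$ satisfy Eq.~(\ref{ground}) and be homogeneous or particle-hole symmetric. Let $\alpha>0$ and $0\leq g\leq1$.

(i) There is a constant $C_\alpha$, depending only on $\alpha$, such that for every region $A$ and every $0<\Delta\leq1$,
\be\label{general}
S_\alpha(A)\leq4+C_\alpha\Big[\nu(\Delta)\ln V+|\partial A|\,\ln\frac2\Delta\,\ln^2V\Big].
\ee

(ii) Fix a periodic finite-range hopping model in dimension $d$. Place it on a torus of $\ell^d$ unit cells, $\ell\geq2$, with periodic or twisted boundary conditions. Suppose that the Fermi energy stays in a fixed compact set that contains the energy of no flat band. Then, with $C$ independent of $\ell$, $g$ and $A$,
\be\label{periodic}
S_\alpha(A)\leq C\big(\ell^{d-1}\ln\ell+|\partial A|\ln^3\ell\big).
\ee
\end{theorem}

\begin{proof}
We show that few of the $q_k$'s contribute to Eq.~(\ref{sym}), using a rational approximation of the step function in the manner of Newman \cite{Newman}. Let $J=\lceil\log_2(1/\Delta)\rceil$, let $m$ be a positive even integer, and set
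\be
u(x)=\prod_{j=0}^J(x-2^{-j})^m,\qquad v(x)=u(x)+u(-x),\qquad\phi=\frac uv .
\ee
The polynomial $v$ is positive on the real line. For $\Delta\leq x\leq1$, each ratio $|x-2^{-j}|/(x+2^{-j})$ is at most $1$, and one of them is at most $1/3$. Hence $0\leq\phi(x)=1-\phi(-x)\leq3^{-m}$ on this interval. It follows that $P-\phi(H)$ is the sum of an operator of rank at most $\nu(\Delta)$ and an operator of norm at most $3^{-m}$.

The commutator $[H,\one_A]$ has rank at most $2|\partial A|$. For a polynomial in $H$ of degree $m(J+1)$, factorisation and the Leibniz rule bound the rank of its commutator with $\one_A$ by $2m(J+1)|\partial A|$. Moreover,
\be
v(H)\,[\phi(H),\one_A]\,v(H)=[u(H),\one_A]\,v(H)-[v(H),\one_A]\,u(H).
\ee
So $[P,\one_A]$ is within $2\cdot3^{-m}$, in norm, of an operator of rank at most
\be
{\cal R}=2\nu(\Delta)+4m(J+1)|\partial A| .
\ee
By Eq.~(\ref{Q}), at most ${\cal R}$ of the $q_k$'s exceed $4\cdot9^{-m}$.

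Take $\mu$ as in Theorem \ref{th1}, and take the smallest even $m$ with $4\cdot9^{-m}\leq e^{-\mu}/V$. Both $\mu$ and $m$ are at most a constant, depending on $\alpha$, times $\ln V$. Each term of Eq.~(\ref{sym}) is at most $\ln\cosh^2(\mu/2)\leq\mu$, and also at most $e^\mu q_k$. Therefore
\be
\chi_A(\mu)+\chi_A(-\mu)\leq1+\mu{\cal R},
\ee
and Theorem \ref{th1} gives (i).

In the setting of (ii), Appendix \ref{appA} provides constants $c,c',C>0$ such that $\nu(c\,\ell^{-c'})\leq C\ell^{d-1}$. We apply (i) with $\Delta=c\,\ell^{-c'}$.
\end{proof}

At least one logarithm is needed in this generality, because the free Fermi sea ($g=1$) already has entropy of order $\ell^{d-1}\ln\ell$ \cite{Wolf,GK}.

\subsection{Insulators and semimetals}

Suppose that the sites form a connected graph, and that $H$ only connects sites at distance at most one. Any finite-range model can be described in this way. We assume that there are constants $C_0,\kappa>0$ such that
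\be\label{dos}
\sum_{\sigma=\uparrow,\downarrow}\big(\delta_{i\sigma},\one(|H|\leq E)\,\delta_{i\sigma}\big)\leq C_0\,E^{1+\kappa}\qquad\text{for all sites $i$ and all $E>0$.}
\ee
This is what we mean by an insulator or a semimetal. A gap at the Fermi level implies Eq.~(\ref{dos}), and Dirac cones in two dimensions correspond to $\kappa=1$.

For nonempty $A$ and $B$, let $r_i\geq1$ be the distance from site $i$ to the other side of the cut. We measure the boundary by
\be
\Per(A)=\max_{R\geq1}\frac{\#\{i:r_i\leq R\}}{R}.
\ee
On a torus of side $\ell$, we have $\Per(A)={\cal O}(\ell^{d-1})$ for any box, and for the dilation by $\ell$ of any fixed smooth domain. For regions of macroscopic size, this is the usual surface order.

\begin{theorem}\label{th3}
Assume Eqs.~(\ref{ground}) and (\ref{dos}). Assume also that $\Omega$ is particle-hole symmetric, or that it is homogeneous with $N\leq(1-\delta)V$ for some $\delta>0$. Then for all $0\leq g\leq1$, all $\alpha>0$ and all regions $A$,
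\be
S_\alpha(A)\leq C\,\Per(A).
\ee
The constant $C$ depends only on $\alpha$, $C_0$, $\kappa$ and, in the second case, $\delta$.
\end{theorem}

The proof needs a local version of Lemma \ref{l2}. We introduce on-site operators $0\leq\gamma_i\leq1$ and a constant $\lambda$ as follows:
\begin{itemize}
\item in the particle-hole symmetric case, $\gamma_i=g^{|n_i-1|/2}$ and $\lambda=e$;
\item in the homogeneous case, $\gamma_i=g^{\one(n_i=2)}$ and $\lambda=e^{1/\delta}$.
\end{itemize}
By Eq.~(\ref{defects}), the product $\Gamma=\prod_i\gamma_i$ coincides with $g^D$ on $N$-particle states in both cases. For a set of sites $U$, write $\Gamma_U=\prod_{i\notin U}\gamma_i$.

\begin{lemma}\label{l3}
In both cases of Theorem \ref{th3}, $\|\Gamma_U\Omega\|^2\leq\lambda^{|U|}\,\|\Gamma\Omega\|^2$ for every $U$.
\end{lemma}

\begin{proof}
By continuity, we may take $g>0$. In the particle-hole symmetric case, $p_0=p_2$, and Eq.~(\ref{p2}) gives
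\be
\frac{\partial}{\partial\epsilon_i}\ln\Big\langle\prod_j\epsilon_j^{|n_j-1|}\Big\rangle=\frac{p_0+p_2}{\epsilon_i}\leq1
\ee
for every $\epsilon\in(0,1]^V$. It suffices to raise $\epsilon_i$ from $g$ to $1$ for each $i\in U$ in turn.

In the homogeneous case, let $s=\sqrt{1-g^2}$. Evaluate the polynomial (\ref{polar}) at $z_i=1+s$ and $y_i=1-s+t\,\one(i\in U)$, and call the result $W(t)$. At $t=0$, the weights $(b_0,b_1,b_2)$ equal $(1,1,g^2)$, so $W(0)=\|\Gamma\Omega\|^2$. At $t=1$, all weights on $U$ are at least $1$, so $W(1)\geq\|\Gamma_U\Omega\|^2$.

As in Lemma \ref{l1}, $W$ has no zero in $\mathbb H$. Its coefficients are nonnegative, so $W(t)=W(0)\prod_j(1+c_jt)$ with $c_j\geq0$. Therefore
\be
\ln\frac{W(1)}{W(0)}\leq\frac{W'(0)}{W(0)}=|U|\Big(\frac{p_1}{2}+(1+s)\frac{p_2}{g^2}\Big),
\ee
where the $p_m$'s are computed at $\epsilon_i\equiv g$. By Eq.~(\ref{p2}), $p_0\geq\delta$. Lemma \ref{l1} then gives $p_2/g^2\leq1/(4\delta)$, so the right-hand side is at most $|U|/\delta$.
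\end{proof}

We also need to know that few entangled modes lie far from the cut. For $R=1,2,4,\dots$, let $\Pi_R$ be the one-particle projector on the shell $R\leq r_i<2R$. Its rank is at most $4R\,\Per(A)$. The next lemma is proved in Appendix \ref{appB}.

\begin{lemma}\label{l4}
Assume Eqs.~(\ref{ground}) and (\ref{dos}). For every $M>0$, at most $C\,\Per(A)R^{-\kappa/2}$ eigenvalues of $\Pi_RQ\Pi_R$ exceed $C_MR^{-M}$. The constants depend only on $C_0$, $\kappa$ and $M$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th3}]
We may take $\alpha\leq1/2$. If $q_k=0$, then $h_k=0$ and $\Omega_F=0$ whenever $k\in F$. Below, $k$ runs over the other indices.

{\it Step 1: a generating vector.} Take complex numbers $\zeta_k$ with $|\zeta_k|=q_k^{-1/4}$, and set
\be
\Omega(\zeta)=\sum_F\Omega_F\prod_{k\in F}\zeta_k .
\ee
Extracting a Fourier coefficient in the phases of the $\zeta_k$'s gives
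\be\label{cauchy}
\|\Gamma\Omega_F\|\leq\prod_{k\in F}q_k^{1/4}\;\max_\zeta\|\Gamma\Omega(\zeta)\| .
\ee
The vector $\Omega(\zeta)$ is the Slater determinant of the orbitals $(1+K)f_k$, where $K=\sum_k(\zeta_k-1)h_kf_k^\dagger$. By Eq.~(\ref{hk}), $|\zeta_k-1|\,\|h_k\|\leq3q_k^{1/4}$. Both $(f_k)$ and $(h_k)$ are orthogonal families of eigenvectors of $Q$. Hence
\be\label{factor}
K=3\,Q^{1/8}XQ^{1/8}\quad\text{with}\quad\|X\|\leq1 .
\ee

{\it Step 2: expansion in local operators.} For a one-particle operator $Y$, write $\wedge Y=\bigoplus_mY^{\wedge m}$ for its action on Fock space. The matrix elements of $\wedge Y$ are the minors of $Y$. By the Cauchy--Binet formula, its squared Hilbert--Schmidt norm is $\det(1+Y^\dagger Y)$. Normal ordering gives
\be
\Omega(\zeta)=\wedge(1+K)\,\Omega=\sum_{|I|=|J|}\det K_{I,J}\;a^\dagger_{i_1}\cdots a^\dagger_{i_m}a_{j_m}\cdots a_{j_1}\Omega ,
\ee
where $I=\{i_1<\dots<i_m\}$ and $J=\{j_1<\dots<j_m\}$ are sets of site-spin labels.

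Each monomial has norm at most one and acts on a set $U$ of at most $2m$ sites. It therefore commutes with $\Gamma_U$. Since $\|\Gamma v\|\leq\|\Gamma_Uv\|$ for all $v$, Lemma \ref{l3} yields
\be\label{minors}
\frac{\|\Gamma\Omega(\zeta)\|}{\|\Gamma\Omega\|}\leq\sum_{|I|=|J|}\big|\det(\lambda K)_{I,J}\big| .
\ee

Let $\hat r$ be the operator of multiplication by $r_i$. By Eq.~(\ref{factor}), $\lambda\hat rK\hat r=YXY^\dagger$ with $Y=\sqrt{3\lambda}\,\hat rQ^{1/8}$. Write each minor in Eq.~(\ref{minors}) as a minor of $YXY^\dagger$ divided by the corresponding factors $r_i$. The Cauchy--Schwarz inequality bounds the sum by
\be\label{cs}
\prod_i(1+r_i^{-2})^2\,\big\|\wedge(YXY^\dagger)\big\|_{\rm HS}\leq e^{8\Per(A)}\det(1+Y^\dagger Y).
\ee
Here we used $\|\wedge X\|\leq1$, and $\sum_ir_i^{-2}\leq\sum_R2\Per(A)/R=4\Per(A)$.

{\it Step 3: summing over shells.} We have $Y^\dagger Y\leq\sum_R12\lambda R^2\,Q^{1/8}\Pi_RQ^{1/8}$. The function $\ln\det(1+\cdot)$ is increasing and subadditive on positive matrices. We also use the operator Jensen inequality \cite{Bhatia},
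\be\label{jensen}
\Pi_RQ^\theta\Pi_R\leq(\Pi_RQ\Pi_R)^\theta,\qquad0<\theta\leq1 .
\ee
As $\|Q\|\leq1$, Lemma \ref{l4} with $M=16$ gives
\begin{align}
\ln\det(1+Y^\dagger Y)&\leq\sum_R\Tr\ln\Big[1+12\lambda R^2(\Pi_RQ\Pi_R)^{1/4}\Big]\nonumber\\
&\leq C\,\Per(A)\sum_R\Big[R^{-\kappa/2}\ln(1+12\lambda R^2)+R^{-1}\Big]\leq C'\,\Per(A).\label{shells}
\end{align}
The sums converge because $R$ runs over powers of two. In the same way, Eq.~(\ref{jensen}) and Lemma \ref{l4} with $M=4/\alpha$ give
\be\label{trace}
\sum_kq_k^{\alpha/2}\leq\Tr Q^{\alpha/2}\leq\sum_R\Tr(\Pi_RQ\Pi_R)^{\alpha/2}\leq C\,\Per(A).
\ee

Equations (\ref{cauchy}), (\ref{minors}), (\ref{cs}) and (\ref{shells}) show that
\be
\frac{\|g^D\Omega_F\|}{\|g^D\Omega\|}\leq e^{C\Per(A)}\prod_{k\in F}q_k^{1/4}.
\ee
By Eq.~(\ref{rot}), $\Tr\rho_A^\alpha\leq e^{2\alpha C\Per(A)}\prod_k(1+q_k^{\alpha/2})$. Equation (\ref{trace}) completes the proof.
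\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Connection with spin liquids and products of determinants}\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%

{\it Projected Fermi seas.} Take a non-constant finite-range dispersion on a Bravais lattice, and fill the lowest $N\leq V$ plane-wave states. Open shells are allowed. The determinant is homogeneous, and there is no flat band. By Theorem \ref{th2}, the entropy of a box is ${\cal O}(\ell^{d-1}\ln^3\ell)$, uniformly in $g$ and in the filling. This covers Gutzwiller's original wave function in every dimension. It also covers the spin liquid with a spinon Fermi surface on the triangular lattice \cite{Motrunich}. For that state, the bound exceeds the growth observed in \cite{ZGV} by a factor $\ln^2\ell$.

{\it Flux states.} Suppose that $H$ has no zero mode. If the translations of a Bravais lattice change $H$, boundary conditions included, only by gauge transformations, then $\Omega$ is homogeneous and Theorem \ref{th2}(i) applies.

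If $H$ only connects the two sublattices of a bipartite graph, then $1-P$ is obtained from $P$ by changing signs on one sublattice. If $H$ is purely imaginary, then $1-P=\bar P$. The empty site-spin labels form a determinantal process with kernel $1-P$, so in both cases $\Omega$ is particle-hole symmetric.

{\it Dirac spin liquids.} The staggered-flux model on the square lattice \cite{AM,AZHA} is bipartite. Its energies are proportional to
\be
\pm\big|e^{i\theta}\cos k_x+e^{-i\theta}\cos k_y\big|,\qquad0<\theta<\frac\pi2,
\ee
and $\theta=\pi/4$ is the $\pi$-flux state. The modulus is bounded below by a constant times the distance from $k$ to the nodes $(\pm\pi/2,\pm\pi/2)$.

Take an $\ell\times\ell$ torus, with $\ell$ even and with periodic or antiperiodic boundary conditions that leave no zero mode. The allowed momenta then stay at distance at least $\pi/\ell$ from the nodes. So at most $C\ell^2E^2$ of them have energy of modulus at most $E$. As the eigenvectors are Bloch waves, Eq.~(\ref{dos}) holds with $\kappa=1$. Theorem \ref{th3} gives
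\be
S_\alpha(A)\leq C_{\alpha,\theta}\,\ell
\ee
for the fully projected state, for every rectangle $A$ and every $\alpha>0$. This proves the upper bound in the area law observed numerically in \cite{ZGV}.

{\it Products of two determinants.} Let $\Phi_1$ and $\Phi_2$ be Slater determinants of $M$ spinless fermions on the same sites. The product $\psi(X)=\Phi_1(X)\Phi_2(X)$ is a wave function of hard-core bosons occupying the set $X$. Such parton states describe lattice versions of the bosonic Laughlin state, as well as Bose metals \cite{MF}.

They are of the form (\ref{psi}). Fill the orbitals of $\Phi_1$ with up spins. Fill the complex conjugate of the orthogonal complement of the orbitals of $\Phi_2$ with down spins. By Jacobi's identity for complementary minors of a unitary matrix, the amplitude of $\Psi_0$ with up spins on $X$ is proportional to $\psi(X)$.

Before projection, $n_i=1+x_i-x_i'$, where $x$ and $x'$ are independent occupation numbers with laws $|\Phi_1|^2$ and $|\Phi_2|^2$. Theorem \ref{th1} therefore applies to $\psi$ whenever these two laws are invariant under a common transitive group. If $|\Phi_1|=|\Phi_2|$, particle-hole symmetry is automatic. So the theorem applies to the square of {\it any} lattice Slater determinant, with no assumption on its orbitals.

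%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and outlook}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%

For homogeneous or particle-hole symmetric Slater determinants, the entanglement that survives a Gutzwiller projection is bounded by the counting statistics of the unprojected state. The quantity that enters is the cumulant generating function at a logarithmically large argument, which in the Ginibre ensemble corresponds to the tail of the intermediate regime of \cite{source}. For periodic hopping models with Fermi energy away from flat bands, this gives an area law up to logarithms for macroscopic regions. Under the assumptions of Theorem \ref{th3}, it gives a strict one.

All our entropy estimates are upper bounds, and several questions remain open. We have not shown that a projected Fermi sea has entropy of order exactly $\ell^{d-1}\ln\ell$. For fully projected insulators and semimetals at half filling without particle-hole symmetry, homogeneity gives only the bound with logarithms. Removing them would follow from an extension of Lemma \ref{l3} to that case. Finally, Lemma \ref{l1} uses the determinantal formula (\ref{G}) and a repulsive on-site weight. It does not cover general projected BCS states, or products of three determinants such as the composite Fermi liquid of \cite{MM}.

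\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Number of levels near the Fermi energy}\label{appA}
%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $p$ be a polynomial of degree at most $m$ in each of $d$ variables, with a coefficient of modulus at least $c$. Let each variable run over a rotated copy of the $\ell$-th roots of unity. We claim that
\be\label{sz}
|p|\geq c\,\ell^{-md}\quad\text{at all but at most }dm\,\ell^{d-1}\text{ grid points.}
\ee

For $d=1$, suppose that $|p|<c\,\ell^{-m}$ at $m+1$ grid points. These points are at mutual distance at least $4/\ell$. The coefficients of the associated Lagrange polynomials therefore have modulus at most $(\ell/2)^m$. Every coefficient of $p$ then has modulus less than $(m+1)2^{-m}c\leq c$, a contradiction.

For $d>1$, view $p$ as a polynomial in the last variable. By induction, one of its coefficients has modulus at least $c\,\ell^{-m(d-1)}$, except for at most $(d-1)m\,\ell^{d-2}$ values of the other variables. For each remaining value, the case $d=1$ excludes at most $m$ points. This proves Eq.~(\ref{sz}).

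Now let $H(k)$ be the Bloch matrix of the model in Theorem \ref{th2}(ii), with energies measured from the Fermi level. Up to a monomial factor, $\det H(k)$ is a polynomial of bounded degree $m$ in the variables $e^{ik_j}$. It vanishes identically exactly when the Fermi energy is that of a flat band. By compactness, its largest coefficient has modulus at least some fixed $c>0$.

If $H(k)$ has an eigenvalue in $(-\Delta,\Delta)$, then $|\det H(k)|<\Delta$, because $\|H\|\leq1$. For $\Delta=\min(c,1)\,\ell^{-md}$, Eq.~(\ref{sz}) leaves at most $dm\,\ell^{d-1}$ such momenta. The number of bands is fixed, so $\nu(\Delta)\leq C\ell^{d-1}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Entangled modes far from the cut}\label{appB}
%%%%%%%%%%%%%%%%%%%%%%%%%%

We prove Lemma \ref{l4}. Write $X\simeq Y$ if $\|X-Y\|\leq C_MR^{-M}$ for every $M$. Set
\be
E=R^{-1+\eta},\qquad\eta=\frac{\kappa}{2(1+\kappa)},\qquad\text{so that}\quad E^{1+\kappa}=R^{-1-\kappa/2}.
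\ee

Let $\varphi$ be a fixed smooth function, bounded together with all its derivatives. By Jackson's theorem, for every $j$ the function $\varphi(x/E)$ is within $C_j(RE)^{-j}=C_jR^{-\eta j}$ of a polynomial of degree less than $R$, uniformly on $[-1,1]$. Such a polynomial in $H$ does not connect sites at distance $R$ or more. Hence
\be\label{local}
\one_S\,\varphi(H/E)\,\one_{S'}\simeq0\qquad\text{if }{\rm dist}(S,S')\geq R .
\ee

Fix three smooth functions with values in $[0,1]$:
\begin{itemize}
\item $\varphi_0$ equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$;
\item $\varphi_1$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$;
\item $\varphi_2$ equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$.
\end{itemize}
Write $F_j=\varphi_j(H/E)$. Then $P=F_0+F_1(P-F_0)$ and $F_1F_2=F_1$.

The sites of the shell are at distance at least $R$ from the other side of the cut. By Eq.~(\ref{local}),
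\be\label{far}
\Pi_R[F_0,\one_A]=\Pi_R\one_BF_0\one_A-\Pi_R\one_AF_0\one_B\simeq0 .
\ee

Next, let $\Pi'$ project on the sites with $r_i<3R$, and set $T=F_2\Pi'F_2$, so that $0\leq T\leq1$. We have $r_j\leq r_i+{\rm dist}(i,j)$ for all $i,j$. The shell is therefore at distance at least $R$ from the sites with $r_j\geq3R$, and Eq.~(\ref{local}) gives
\be
\Pi_RF_1T=\Pi_RF_1\Pi'F_2\simeq\Pi_RF_1 .
\ee
On the spectral subspace $T\leq1/2$, the operator $1-T$ has an inverse of norm at most $2$. It follows that $\Pi_RF_1\simeq\Pi_RF_1\one(T>1/2)$. By Eq.~(\ref{dos}), the rank of the last operator is at most
\be
2\,\Tr T\leq2\cdot3R\,\Per(A)\cdot C_0(3E)^{1+\kappa}=C\,\Per(A)R^{-\kappa/2}.
\ee

Since $\Pi_R$ commutes with $\one_A$, Eq.~(\ref{far}) yields
\be
\Pi_R[P,\one_A]\simeq\Pi_RF_1(P-F_0)\one_A-\one_A\Pi_RF_1(P-F_0).
\ee
So $\Pi_R[P,\one_A]$ is within $C_MR^{-M}$ of an operator of rank at most $2C\,\Per(A)R^{-\kappa/2}$. By Eq.~(\ref{Q}), the eigenvalues of $\Pi_RQ\Pi_R$ are the squared singular values of $\Pi_R[P,\one_A]$. This proves the lemma. \hfill$\square$

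\end{document}
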